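\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EC}{\mathrm{EC}}
\newcommand{\Eravg}{\mathrm{Er}_{\mathrm{avg}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sgnhat}{\widehat{\operatorname{sgn}}}
\newcommand{\chains}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Carry-Chain Formula\\
for Conservative Inaccurate Adders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adder that is allowed to lose carries can save energy, and its designer
needs to know how much accuracy is given up.  Kedem and Muntimadugu expressed
the expected absolute error of such an adder, on uniformly distributed $n$-bit
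inputs, through the errors of its carry chains, and sketched a quadratic
algorithm for evaluating it.  Their model requires that no spurious carries
occur, that a carry is unaffected by the bits below its origin, and that each
chain has a well-defined error.  In this model we derive both the formula and a
quadratic algorithm from one lemma, which splits an addition at the highest
position where the operands agree.  The algorithm keeps two running sums and
never considers pairs of chains.
\end{abstract}

\section{Introduction}

A phone that is low on battery dims its screen, and its owner accepts a worse
picture in return for a longer day.  Arithmetic hardware can strike the same
bargain.  If an adder is pruned, or is read before its signals settle, some
carries never arrive and some sums are wrong.  Such a circuit is called a
\emph{pseudo-adder}.  Choosing among pseudo-adders requires their expected
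absolute error, which is an average over $4^n$ input pairs.

Kedem et al.~\cite{KMMP} reduced this average to a sum over carry chains for
overclocked ripple-carry adders, in which no chain has a negative error.  Kedem
and Muntimadugu~\cite{KM} allowed errors of both signs.  Their main result
\cite[Theorem~2]{KM}, for uniform inputs and the conservative pseudo-adders
specified in Section~\ref{sec:model}, is
\[
  \Eravg=\frac{1}{2^{2n}}\sum_C \EC(C)\bigl(\nu^+(C)-\nu^-(C)\bigr).
\]
Here $\EC(C)$ is the error of chain $C$, and $\nu^\pm(C)$ counts the inputs that
generate $C$ and whose leftmost erroneous chain has sign $\pm$.  Their proof,
the only one we know of, rests on three lemmas: chains do not overlap, errors
are determined by chains, and the leftmost erroneous chain fixes the sign of the
error.  A separate argument, which starts by counting inputs for pairs of
chains, then sketches an evaluation in $\Theta(n^2)$ steps.

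We replace these ingredients with a single step.  Removing the top segment of an
input leaves a shorter input to the same circuit.  The error changes by some
amount $e$, which is either zero or larger in magnitude than the error of the
shorter input.  An induction gives the formula.  Summing the same step over all
inputs gives the algorithm, with no need for the counts $\nu^\pm$.  The whole
proof is in Sections~\ref{sec:split}--\ref{sec:fast} and uses no cited result.
Since the original proof of the formula is not long, the larger part of the
saving is in the algorithm.

The model, the formula, the principle that the leftmost error decides the sign,
and the exchange of summations that ends the proof of the formula all come
from~\cite{KM}.  Conditioning on the highest position that does not propagate a
carry is also a known device.  Wu et al.~\cite{Wu} used it to get a quadratic
recurrence for the error rate of block-based adders, whose errors all have one
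sign.  Roy and Dhar~\cite{RD} tabulate the errors of adders built from
approximate cells, working from low positions to high ones, and remove the final
absolute value using the sign of the discrepancy in the outgoing carry.  Our
contribution is the single splitting step for the model of~\cite{KM}, and the
resulting recurrence in which the only auxiliary quantity is the sum of the
signed errors.

We first fix the notation and the model.  We next prove the lemma, the formula,
and the algorithm, and add that in this model $n$ test additions determine all
the chain errors.  We then apply the lemma to two other error measures, and
finish with a small example.

\section{Operands and carry chains}

An \emph{input} is a pair $x=(a,b)$ of integers with $0\le a,b<2^n$.  We write
their bits as $a_k,b_k$ for $0\le k\le n$, so that $a_n=b_n=0$, and say that
position $k$ \emph{holds} $a_kb_k$.  The carries and the bits of $s=a+b$ are
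given by $c_0=0$ and
\begin{equation}\label{eq:carry}
  c_{k+1}=\begin{cases}a_k&\text{if }a_k=b_k,\\ c_k&\text{otherwise,}\end{cases}
  \qquad\qquad s_k=a_k\oplus b_k\oplus c_k .
\end{equation}
In particular, after a position holding $00$ there is no carry until a position
holding $11$ has been passed.

\begin{definition}
Let $1\le i\le j\le n$.  An input \emph{generates the $i$-$j$ carry chain} if
position $i-1$ holds $11$ and $j$ is the next position above it in which $a$ and
$b$ agree.  The input is an \emph{isolated pair} for this chain if, in addition,
all positions outside $i-1,\dots,j-1$ hold $00$.  The set of chains generated by
$x$ is denoted by $\chains(x)$.
\end{definition}

For $0\le j\le n$, let $X_j$ be the set of the $4^j$ inputs with $a,b<2^j$.
Thus $X_n$ is the set of all inputs.

\section{The pseudo-adder model}\label{sec:model}

A pseudo-adder outputs the number $s'$ with bits
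$s'_k=a_k\oplus b_k\oplus c'_k$, for $0\le k\le n$, where the bit $c'_k$ is a
function of the input bits in the positions below $k$.

\begin{definition}
A pseudo-adder is \emph{conservative} if $c'_k\le c_k$ for every input and every
$k$.
\end{definition}

The signed error on input $x$ is $D(x)=s-s'$.  Subtracting bit by bit,
\begin{equation}\label{eq:digits}
  D(x)=\sum_{k=0}^{n}2^k\delta_k(x),\qquad
  \delta_k(x)=s_k-s'_k=(-1)^{a_k+b_k}(c_k-c'_k).
\end{equation}
In a conservative pseudo-adder, $\delta_k=0$ wherever $c_k=0$.

\begin{assumption}\label{as:local}
If an input generates the $i$-$j$ chain and $i\le k\le j$, then changing its
bits in positions below $i-1$ does not change $c'_k$.
\end{assumption}

\begin{assumption}\label{as:defined}
All isolated pairs for a chain $C$ have the same signed error.  We denote it by
$\EC(C)$, or by $e_{ij}$ when $C$ is the $i$-$j$ chain.
\end{assumption}

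Assumption~\ref{as:local} is the first assumption of~\cite{KM}.
Assumption~\ref{as:defined} says precisely that Definition~3 of that paper,
which introduces $\EC(C)$, is unambiguous.  Our hypotheses therefore cover every
pseudo-adder for which the formula of~\cite{KM} is
defined.\footnote{In~\cite{KM} the unambiguity is attributed to
Assumption~\ref{as:local} together with invariance under exchanging $a$ and $b$.
That is not enough.  Take $n=3$ and a circuit whose only fault is to lose $c_3$
on $(3,5)$ and $(5,3)$.  It has both properties, yet the isolated pairs $(3,5)$
and $(7,1)$ for the $1$-$3$ chain have errors $8$ and $0$.  We do not use
invariance under exchange.}

\begin{definition}
Among the chains $C\in\chains(x)$ with $\EC(C)\ne0$, the one that starts highest
(leftmost) is the \emph{dominating chain} of $x$.  Let $\sgnhat(x)$ be the sign
of its error, or $0$ if there is no such chain.  Let $\nu^+(C)$ and $\nu^-(C)$
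be the numbers of inputs $x$ that generate $C$ and have $\sgnhat(x)=+1$ and
$\sgnhat(x)=-1$, respectively.
\end{definition}

The quantity of interest is the expected absolute error for uniform inputs,
\[
  \Eravg=\frac{1}{2^{2n}}\sum_{x\in X_n}|D(x)|.
\]

\section{Reducing from errors in sums to errors in shorter sums}

\subsection{Splitting an input}\label{sec:split}

An example shows what the lemma will say.

\begin{example}
In the Kogge-Stone pseudo-adder of \cite[Section~6]{KM}, the input
$(86,59)\in X_7$ has error $-80$.  The highest position below $7$ in which the
operands agree is $4$.  Splitting there gives $(80,48)$, an isolated pair for
the $5$-$7$ chain, and the shorter input $y=(6,11)$.  Their errors are $-96$ and
$+16$.  The first is a multiple of $32$, while the second comes from positions
$0,\dots,4$ and so has magnitude below $32$.  The absolute error is therefore
$96-D(y)$, an expression in which no absolute value remains.
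\end{example}

Let $x\in X_j$.  If $a$ and $b$ agree in no position below $j$, then $x$ has no
carries and no chains, and $D(x)=0$.  The lemma treats all other inputs.

\begin{lemma}\label{lem:split}
Consider a conservative pseudo-adder satisfying Assumptions~\ref{as:local}
and~\ref{as:defined}.  Let $x\in X_j$, and let $i-1$ be the highest position
below $j$ in which $a$ and $b$ agree.  Obtain $y\in X_{i-1}$ from $x$ by
clearing all positions from $i-1$ upward.  Put $e=e_{ij}$ if position $i-1$ of
$x$ holds $11$, and $e=0$ if it holds $00$.  Then
\[
  D(x)=e+D(y),\qquad\text{and}\qquad e=0\ \text{ or }\ |e|>|D(y)|.
\]
\end{lemma}

\begin{proof}
The inputs $x$ and $y$ coincide below $i-1$, and both have $a_{i-1}=b_{i-1}$.
By~\eqref{eq:digits}, $\delta_k(x)=\delta_k(y)$ for $k<i$.  As $y$ has no
carries from position $i$ upward,
\[
  D(y)=\sum_{k<i}2^k\delta_k(x).
\]
We claim that the remaining terms of $D(x)$ satisfy
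\[
  e=\sum_{k\ge i}2^k\delta_k(x).
\]
If position $i-1$ holds $00$, then $x$ has no carries from $i$ upward, and both
sides vanish.  If it holds $11$, then $z=x-y$ is an isolated pair for the
$i$-$j$ chain, so $e=D(z)$.  The carries of $z$, and those of $x$ from $i$
upward, occupy exactly the positions $i,\dots,j$.  In these positions
$\delta_k(z)=\delta_k(x)$ by Assumption~\ref{as:local}, and the claim follows.

The two displays add up to $D(x)$.  They also show that $|D(y)|<2^i$ and that
$e$ is a multiple of $2^i$.
\end{proof}

\subsection{The formula for the expected absolute error}

\begin{theorem}[Kedem and Muntimadugu]\label{thm:main}
For a conservative pseudo-adder satisfying Assumptions~\ref{as:local}
and~\ref{as:defined}, with uniformly distributed inputs,
\[
  \Eravg=\frac{1}{2^{2n}}\sum_C \EC(C)\bigl(\nu^+(C)-\nu^-(C)\bigr).
\]
\end{theorem}

\begin{proof}
We show by induction on $j$ that every $x\in X_j$ satisfies
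\[
  D(x)=\sum_{C\in\chains(x)}\EC(C),\qquad \sgn D(x)=\sgnhat(x).
\]
If the operands agree nowhere below $j$, as happens when $j=0$, all four
quantities are zero.  Otherwise take $i$, $y$, and $e$ from
Lemma~\ref{lem:split}.  A chain that originates below $i-1$ ends by position
$i-1$, so $x$ has the same chains as $y$, together with the $i$-$j$ chain if
position $i-1$ holds $11$.  Passing from $y$ to $x$ thus adds $e$ to both sides
of the first equation.  If $e=0$, neither side of the second changes.  If
$e\ne0$, both sides become $\sgn e$.

Hence $|D(x)|=\sgnhat(x)\sum_{C\in\chains(x)}\EC(C)$.  When this is summed over
$x\in X_n$, the coefficient of $\EC(C)$ is $\nu^+(C)-\nu^-(C)$.
\end{proof}

\subsection{Computing the expected absolute error fast}\label{sec:fast}

Let $T_j=\sum_{x\in X_j}D(x)$ and $S_j=\sum_{x\in X_j}|D(x)|$, so that
$T_0=S_0=0$ and $\Eravg=S_n/4^n$.

\begin{theorem}\label{thm:fast}
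Under the hypotheses of Theorem~\ref{thm:main}, for $1\le j\le n$,
\[
  T_j=\sum_{i=1}^{j}2^{j-i}\bigl(2T_{i-1}+4^{i-1}e_{ij}\bigr),\qquad
  S_j=\sum_{i=1}^{j}2^{j-i}\bigl(S_{i-1}+R_{ij}\bigr),
\]
where
\[
  R_{ij}=\begin{cases}
    S_{i-1}&\text{if }e_{ij}=0,\\
    4^{i-1}|e_{ij}|+\sgn(e_{ij})\,T_{i-1}&\text{otherwise.}
  \end{cases}
\]
Given the chain errors, $\Eravg$ is thus computed in $\Theta(n^2)$ arithmetic
operations on integers of $O(n)$ bits.
\end{theorem}

\begin{proof}
Fix $i$ and $y\in X_{i-1}$ in Lemma~\ref{lem:split}.  Each of the positions
$i,\dots,j-1$ of $x$ can hold $01$ or $10$.  This gives $2^{j-i}$ inputs with
$00$ in position $i-1$ and error $D(y)$, and as many with $11$ there and error
$e_{ij}+D(y)$.  The inputs not covered by the lemma have error $0$.  So for any
function $f$ with $f(0)=0$,
\begin{equation}\label{eq:master}
  \sum_{x\in X_j}f\bigl(D(x)\bigr)
  =\sum_{i=1}^{j}2^{j-i}\sum_{y\in X_{i-1}}
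   \Bigl(f\bigl(D(y)\bigr)+f\bigl(e_{ij}+D(y)\bigr)\Bigr).
\end{equation}
Taking $f(t)=t$ gives $T_j$.  Taking $f(t)=|t|$ gives $S_j$, because for
$e_{ij}\ne0$ the lemma yields $|e_{ij}+D(y)|=|e_{ij}|+\sgn(e_{ij})D(y)$.  Each
recurrence has $n(n+1)/2$ terms in all, and $|T_j|\le S_j<2^{3n+1}$.
\end{proof}

\subsection{Obtaining the chain errors and the counts}\label{sec:extras}

The proof of the formula and of the algorithm is now complete.  We add two
supplements that are not needed for it.  The first concerns the numbers
$e_{ij}$, which \cite{KM} obtains from one addition per chain.

\begin{theorem}\label{thm:tests}
Consider a conservative pseudo-adder satisfying Assumption~\ref{as:defined}.
For $1\le i\le n$, run it on $(2^n-2^{i-1},\,2^{i-1})$, and let $d_{ik}$ be $1$
if output bit $k$ is wrong and $0$ otherwise.  These $n$ additions determine all
the chain errors:
\[
  e_{ij}=2^jd_{ij}-\sum_{k=i}^{j-1}2^kd_{ik}.
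\]
\end{theorem}

\begin{proof}
For the $i$th test input, $d_{ik}=c_k-c'_k$.  The input
$(2^j-2^{i-1},\,2^{i-1})$ is an isolated pair for the $i$-$j$ chain.  It
coincides with the test input below position $j$, so it has the same $c_k$ and
$c'_k$ for $k\le j$.  Apply~\eqref{eq:digits} to it.
\end{proof}

With running sums, all the $e_{ij}$ take $O(n^2)$ operations.

The second supplement recovers, if they are wanted, the individual counts
$\nu^\pm$ of the chains with nonzero error.  Here we follow the sketch in
\cite[Section~4.4]{KM}, adding a third counter for the case in which the higher
chains are all error-free.  For $\sigma\in\{-,0,+\}$, let $\mu^\sigma(j)$ count
the ways of filling positions $j,\dots,n$, with $a_j=b_j$, so that the highest
erroneous chain starting above $j$ has sign $\sigma$, where $\sigma=0$ means
that there is none.  Then $\mu^0(n)=1$ and $\mu^\pm(n)=0$.  Of the fillings
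counted by the $\mu^\sigma(i-1)$, those containing the $i$-$j$ chain number
\[
  \lambda^\sigma_{ij}=2^{j-i}\bigl([\sigma\ne0]\,\mu^\sigma(j)
      +[\sigma=\sgn e_{ij}]\,\mu^0(j)\bigr),
\]
where brackets denote indicators, since that chain sets the sign only when no
higher chain has done so.  Classifying the fillings by the content of position
$i-1$ and by the next agreeing position $j$ gives
\[
  \mu^\sigma(i-1)=\sum_{j=i}^{n}\bigl(2^{j-i}\mu^\sigma(j)+\lambda^\sigma_{ij}\bigr).
\]
If the $i$-$j$ chain $C$ has nonzero error, the positions below $i-1$ cannot
affect the dominating chain, so $\nu^\pm(C)=4^{i-1}\lambda^\pm_{ij}$.  This too
takes $O(n^2)$ operations.

\section{Extension to other error measures}

In~\cite{KM} the mean squared error is a sum over pairs of chains, and the
maximum error is a path problem in a graph with $\Theta(n^2)$ vertices.  Given
the chain errors, the splitting step computes each in $O(n^2)$ operations.

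\subsection{Mean squared error}

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:main}, the mean squared error is
$Q_n/4^n$, where $Q_0=0$ and
\[
  Q_j=\sum_{i=1}^{j}2^{j-i}\bigl(2Q_{i-1}+2e_{ij}T_{i-1}+4^{i-1}e_{ij}^2\bigr).
\]
\end{theorem}

\begin{proof}
Let $Q_j=\sum_{x\in X_j}D(x)^2$ and take $f(t)=t^2$ in~\eqref{eq:master}.
\end{proof}

\subsection{Maximum absolute error}

\begin{theorem}
For a conservative pseudo-adder satisfying Assumptions~\ref{as:local}
and~\ref{as:defined}, the maximum absolute error is $\max\{U_n,-L_n\}$, where
$U_0=L_0=0$ and
\[
  U_j=\max_{1\le i\le j}\bigl(U_{i-1}+\max\{e_{ij},0\}\bigr),\qquad
  L_j=\min_{1\le i\le j}\bigl(L_{i-1}+\min\{e_{ij},0\}\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, the values of $D$ on $X_j$ are exactly the numbers
$D(y)$ and $e_{ij}+D(y)$ with $1\le i\le j$ and $y\in X_{i-1}$; the value $0$
arises from $y=(0,0)$.  By induction, $U_j$ is the largest of them and $L_j$ the
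smallest.
\end{proof}

\section{Example: A pruned 3-bit pseudo-adder}

Let $n=3$, and suppose that the outgoing carry is computed correctly but the
wires delivering the other carries to the sum bits are cut.  Thus $c'_1=c'_2=0$
and $c'_3=c_3$.  This pseudo-adder is conservative and satisfies both
assumptions.  The test inputs $(7,1)$, $(6,2)$, and $(4,4)$ produce the outputs
$14$, $12$, and $8$, from which Theorem~\ref{thm:tests} gives the chain errors in
Fig.~\ref{fig:example}.

\begin{figure}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Chain $C$ & $1$-$1$ & $1$-$2$ & $1$-$3$ & $2$-$2$ & $2$-$3$ & $3$-$3$\\
\midrule
$\EC(C)$   & $2$ & $2$ & $-6$ & $4$ & $-4$ & $0$\\
$\nu^+(C)$ & $6$ & $4$ & $0$  & $8$ & $0$  & --\\
$\nu^-(C)$ & $2$ & $0$ & $4$  & $0$ & $8$  & --\\
\bottomrule
\end{tabular}
\caption{Chain errors and counts for the pruned pseudo-adder.  The counts of the
error-free chain are not needed.}
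\label{fig:example}
\end{figure}

Theorem~\ref{thm:fast} gives $T_1=S_1=2$, then $T_2=S_2=24$, and finally
\[
  S_3=4\,(0+6)+2\,(2+16-2)+(24+24)=104,
\]
so $\Eravg=104/64=13/8$.  The sum in Theorem~\ref{thm:main} is
$8+8+24+32+32=104$, in agreement.  The other recurrences give a mean squared
error of $7$ and a maximum absolute error of $6$.

\section{Conclusions}

In a conservative pseudo-adder satisfying Assumptions~\ref{as:local}
and~\ref{as:defined}, the top segment of an input either leaves the error of the
rest unchanged or outweighs it.  This one fact yields the formula of Kedem and
Muntimadugu.  It also yields quadratic algorithms for the expected absolute
error and the mean squared error on uniform inputs, and for the maximum absolute
error, all from the outputs of $n$ test additions.

\end{document}
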